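# How Many Segments Does a Principal Curve Need? Dimension-Free Bounds for Batch and Sequential Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal curves are defined among all curves of length at most $L$, but they are learned among polygonal lines with few segments. The classical bound on the resulting loss is of order $DL/k$, for $k$ segments and data of diameter $D$. We prove that the $k$-th segment lowers the optimal mean squared distance by at most $CL^2/k^3$. Hence $k$ segments come within $CL^2/k^2$ of the best curve, with no extra length. The constant depends neither on the dimension nor on the distribution, which may be unbounded, and both exponents are optimal. On data streams, limiting the forecaster to $p$ segments adds a term of exact order $TL^2/p^2$ to the minimax regret against all curves. In fixed dimension, an order of $T^{1/4}$ segments is necessary and sufficient for regret $O(\sqrt T)$.

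## 1 Introduction

A one-dimensional summary of a data cloud should be both faithful and short to describe. The first principal component is short to describe but cannot bend. The principal curves of Hastie and Stuetzle (1989) can bend, but they are infinite-dimensional objects. In practice one stores a polygonal line, and the size of the summary is its number of segments. This paper determines the worst-case trade-off between that number and the quality of the summary.

### 1.1 Earlier works on polygonal approximation

Kégl, Krzyżak, Linder and Zeger (2000) define a principal curve of a random vector $X$ as a minimizer of the mean squared distance to $X$ among curves of length at most $L$. Write $G_\infty$ for the minimum, and $G_k$ for the minimum over polygonal lines with at most $k$ segments and length at most $L$. For data of diameter $D$, they inscribe a line in the optimal curve and obtain

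$$G_k-G_\infty=O(DL/k).\tag{1}$$

This is the approximation term behind their choice of $k\propto n^{1/3}$ segments for $n$ observations. Biau and Fischer (2012) instead select $k$ by penalization, among lines with vertices on a lattice.

Inscribed lines are accurate to order $k^{-2}$ for curves of bounded turn, the setting of Sandilya and Kulkarni (2002). Lu and Slepčev (2016) show that optimal curves have finite turn under a length penalty. Delattre and Fischer (2020) show the same under a length constraint when $G_\infty>0$. These results give the rate $k^{-2}$ for a fixed distribution. However, the constant involves the inverse of a Lagrange multiplier, which can be arbitrarily small. We know of no earlier improvement on the rate in (1) that is uniform over distributions.

### 1.2 Motivation

Guedj and Li (2018) learn principal curves from an arbitrary data stream. Their forecaster outputs lattice lines with at most $p$ segments, pays a penalty per segment, and in its local version adds or removes one segment at a time. Their regret is measured against lines of the same kind. This raises two questions. How much can one more segment be worth? And how large must $p$ be if the forecaster is to compete with every curve of length $L$? The stream is arbitrary, so only bounds that are uniform over distributions can answer them.

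We show that the $k$-th segment is worth $O(L^2/k^3)$, with an absolute constant. This replaces (1) by $O(L^2/k^2)$, and it determines what a cap on the number of segments costs in regret.

Uniform approximation cannot give such a bound. A curve of length $L$ may have points at distance of order $L/k$ from every admissible line, and a displacement of that size can change a squared distance by $DL/k$. We instead exploit the optimality of the best line. On an arc where cutting corners is cheap, we cut them. On an arc where it is expensive, optimality forces the angles to be small, and one segment can then hand its length over to a neighbour.

Section 2 fixes the notation and Section 3 states the bounds. Section 4 gives an explicit pruning algorithm for moderate dimensions. Section 5 shows by examples that the exponents are sharp. The proofs are in Section 6.

## 2 Notation

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$. A curve is a continuous map $\mathbf f$ from a compact interval to $\mathbb R^d$. Its length is $\mathcal L(\mathbf f)$, and its loss at $x$ is

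$$\Delta(\mathbf f,x)=\min_s|x-\mathbf f(s)|^2.$$

The largest minimizing $s$ is the projection index $s_{\mathbf f}(x)$.

Fix $L>0$. Let $\mathcal C_L$ be the set of curves of length at most $L$, and let $\mathcal P_k\subset\mathcal C_L$ consist of the polygonal lines with at most $k$ segments. Self-intersections and single points are allowed. For a random vector $X$ with $\mathbb E|X|^2<\infty$, put

$$\Delta(\mathbf f)=\mathbb E\,\Delta(\mathbf f,X),\qquad G_k=\min_{\mathcal P_k}\Delta,\qquad G_\infty=\inf_{\mathcal C_L}\Delta .$$

The minimum exists because $\Delta$ is a continuous function of the vertices and is coercive under the length constraint. Inscribed lines converge uniformly, so $G_k\downarrow G_\infty$.

In the sequential setting, the data $x_1,\dots,x_T$ lie in the closed ball $\mathbb B$ with centre $0$ and radius $\rho$. As in Guedj and Li (2018), where $\rho=\sqrt dR$, let $\mathcal F_p$ be the set of lines in $\mathcal P_p$ with vertices in $\mathbb B\cap\delta\mathbb Z^d$. A forecaster chooses $\hat{\mathbf f}_t$, possibly at random, after seeing $x_1,\dots,x_{t-1}$. Define

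$$\mathcal R_T(p,\delta)=\inf\ \sup_{x_1,\dots,x_T\in\mathbb B}\left\{\sum_{t=1}^T\mathbb E\,\Delta(\hat{\mathbf f}_t,x_t)-\inf_{\mathbf f\in\mathcal C_L}\sum_{t=1}^T\Delta(\mathbf f,x_t)\right\},$$

where the outer infimum is over forecasters with values in $\mathcal F_p$. Let $\mathcal R_T^\star$ be the same quantity for forecasters with values in $\mathcal C_L$. In both cases the benchmark is the best of all curves of length at most $L$.

## 3 Approximation and regret bounds against all curves

Our main result is the following.

**Theorem 1.** *For every $d\ge1$, every square-integrable $X$ in $\mathbb R^d$, every $L>0$ and every $k\ge1$,*

$$G_k-G_{k+1}\le\frac{25^3L^2}{k^3}\qquad\text{and}\qquad G_k-G_\infty\le\frac{24000\,L^2}{k^2}.$$

Neither the dimension nor the spread of the data appears in these bounds. We have not optimized the numerical constants. The first inequality limits the number of segments that a penalized criterion can select.

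**Corollary 1.** *Let $\beta>0$. If $\hat k$ minimizes $G_k+\beta k$ over $k\ge1$, then $\hat k\le1+25(L^2/\beta)^{1/3}$.*

*Proof.* If $\hat k\ge2$, then $\beta\le G_{\hat k-1}-G_{\hat k}\le25^3L^2/(\hat k-1)^3$. ∎

For instance, penalize the cumulative loss at time $t$ by a fixed multiple of $k\sqrt t$, which is the form used by Guedj and Li. Then $\beta\propto t^{-1/2}$. The penalized leader, taken with free vertices and without perturbation, therefore has $O(t^{1/6})$ segments on every stream, even if no cap is imposed.

We next account for the lattice. Set

$$\epsilon_{p,\delta}=10^5\,\frac{L^2}{p^2}+20\rho\sqrt d\,\delta .$$

**Theorem 2.** *Let $p\ge1$ and $\delta>0$.*

1. *If $X\in\mathbb B$ almost surely, then $\min_{\mathcal F_p}\Delta\le G_\infty+\epsilon_{p,\delta}$.*
2. *For every $\mathbf f\in\mathcal C_L$ there is a probability distribution $\nu_{\mathbf f}$ on $\mathcal F_p$ such that*
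$$\mathbb E_{\mathbf g\sim\nu_{\mathbf f}}\,\Delta(\mathbf g,x)\le\Delta(\mathbf f,x)+\epsilon_{p,\delta}\qquad\text{for all }x\in\mathbb B.$$

Apply the first part to the empirical distribution of the stream. It turns any regret bound against $\mathcal F_p$ into a bound against $\mathcal C_L$, at the price of $T\epsilon_{p,\delta}$. The second part says that a curve can be compressed before the data are seen. The next theorem shows that the term in $p$ is also unavoidable.

**Theorem 3.** *For all values of the parameters,*

$$\mathcal R_T^\star\le\mathcal R_T(p,\delta)\le\mathcal R_T^\star+T\epsilon_{p,\delta}.$$

*If $d\ge2$ and $p\ge L^2/\rho^2$, then also $\mathcal R_T(p,\delta)\ge10^{-10}\,TL^2/p^2$. If moreover $\delta\le L^2/(\rho\sqrt d\,p^2)$, it follows that*

$$\mathcal R_T(p,\delta)\asymp\mathcal R_T^\star+\frac{TL^2}{p^2},$$

*with absolute implied constants.*

**Corollary 2.** *Fix $d\ge2$, $\rho$ and $L$. For $p=\lceil T^{1/4}\rceil$ and $\delta=T^{-1/2}$, we have $\mathcal R_T(p,\delta)=O(\sqrt T)$. If $p=o(T^{1/4})$, then $\mathcal R_T(p,\delta)/\sqrt T\to\infty$ for every choice of $\delta$.*

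The bound (1) would require $p$ of order $\sqrt T$ for the same regret.

## 4 Implementation

The distributions $\nu_{\mathbf f}$ come from a minimax argument, and we make no claim that the forecaster of Corollary 2 is computationally efficient. In moderate dimension, however, the compression step has a simple explicit version. It uses Carathéodory's elimination, randomized as in the cube method of Deville and Tillé (2004).

> **Algorithm 1: Pruning a polygonal line at constant length**
>
> **Input:** a polygonal line $\mathbf f\in\mathcal C_L$ and an integer $p\ge d+1$.
>
> 1. Cut $\mathbf f$ into $q=\lfloor p/(d+1)\rfloor$ arcs of equal length.
> 2. While some arc has more than $d+1$ segments:
>    - Take $d+2$ consecutive segments of that arc, with lengths $\ell_j>0$ and unit directions $\tau_j$.
>    - Find $h\ne0$ with $\sum_jh_j=0$ and $\sum_jh_j\tau_j=0$.
>    - Let $\alpha_\pm>0$ be the largest numbers such that $\ell_j\pm\alpha_\pm h_j\ge0$ for all $j$.
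>    - With probability $\alpha_-/(\alpha_++\alpha_-)$, replace $(\ell_j)$ by $(\ell_j+\alpha_+h_j)$. Otherwise replace it by $(\ell_j-\alpha_-h_j)$.
>    - Keep the directions and delete the segments of length zero.
> 3. Return the resulting line $\mathbf g$.

Each iteration costs $O(d^3)$ operations, moves at most $d+1$ consecutive vertices, and removes at least one segment.

**Proposition 1.** *The output $\mathbf g$ has at most $p$ segments and the same length as $\mathbf f$. For every $x\in\mathbb R^d$,*

$$\mathbb E\,\Delta(\mathbf g,x)\le\Delta(\mathbf f,x)+(d+1)^2L^2/p^2.$$

The algorithm does not look at the data, so it can be applied at each round to the output of any polygonal forecaster. Its constant is far better than that of Theorem 1 in low dimension. It gives nothing when $p\le d$, which is why Theorem 1 needs a different argument.

## 5 Examples

**Sawtooth data.** Given $p\ge1$, let $M=\lceil20\sqrt p\rceil$ and define $u$ by $L=5u(M-1)(M+2)$. Let $X$ be uniform on the planar points

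$$u\,\big(4i,\ 3(i\bmod2)+10j\big),\qquad0\le i,j<M.$$

**Proposition 2.** *These points lie in a disc of radius $L/\sqrt p$. Moreover, $G_{441p}=0$ and $G_p\ge10^{-10}L^2/p^2$.*

In particular, some $k$ between $p$ and $441p$ has $G_k-G_{k+1}\ge cL^2/k^3$, with an absolute $c>0$. Both exponents of Theorem 1 are therefore optimal.

**A smooth principal curve.** The rate $k^{-2}$ is also attained, for all $k$, by a single distribution. Let $\mathbf n(\theta)=(\cos\theta,\sin\theta)$, $L=\pi/3$ and $\lambda_0=1/(2+\pi/3)$. Let $\Theta$ have density $\lambda_0$ on $(-\pi/6,\pi/6)$ and an atom of mass $\lambda_0$ at each endpoint. Put $X=\mathbf n(\Theta)+U$, where

$$U=\mathbf n(\Theta)\ \text{ if }|\Theta|<\pi/6,\qquad U=\pm\mathbf n'(\Theta)\ \text{ if }\Theta=\pm\pi/6.$$

**Proposition 3.** *The circular arc $\mathbf n([-\pi/6,\pi/6])$ is a principal curve of $X$, and $G_k-G_\infty\ge1/(2000k^2)$ for every $k\ge1$.*

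**Two atoms.** The term linear in $\delta$ in Theorem 2 cannot be replaced by a higher power. Suppose that $L\le\rho$, that $L/\delta\in\mathbb Z+\frac12$, and that $X=(\pm\rho,0,\dots,0)$ with equal probabilities. Then $G_\infty=(\rho-L/2)^2$. The first coordinate of a line in $\mathcal F_p$ varies by at most $L-\delta/2$. The loss of such a line is thus at least $(\rho-L/2+\delta/4)^2\ge G_\infty+\rho\delta/4$.

## 6 Proofs

We first prove Theorem 1 through four lemmas. We then treat the lattice, the three propositions and the regret bounds.

### Proof of Theorem 1

Fix $k\ge1$, put $K=k+1$, and assume that $\gamma=G_k-G_K>0$. Let $\mathbf f$ minimize $\Delta$ over $\mathcal P_K$. Then

$$\Delta(\mathbf g)-\Delta(\mathbf f)\ge0\ \text{ for }\mathbf g\in\mathcal P_K,\qquad\Delta(\mathbf g)-\Delta(\mathbf f)\ge\gamma\ \text{ for }\mathbf g\in\mathcal P_k.\tag{2}$$

In particular, $\mathbf f$ has $K$ segments of positive length. Parametrize it by arc length, with vertices $v_i=\mathbf f(s_i)$ and $0=s_0<\dots<s_K\le L$. Define

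$$\ell_i=s_i-s_{i-1},\qquad\tau_i=\frac{v_i-v_{i-1}}{\ell_i}\quad(1\le i\le K),\qquad\kappa_i=\tau_i-\tau_{i+1}\quad(0\le i\le K),$$

with $\tau_0=\tau_{K+1}=0$. For any vectors $w_0,\dots,w_K$, summation by parts gives

$$\sum_{i=0}^K\langle\kappa_i,w_i\rangle=\sum_{i=1}^K\langle\tau_i,w_i-w_{i-1}\rangle.\tag{3}$$

Let $\phi_i$ be the piecewise affine function with $\phi_i(s_j)=\mathbf 1_{\{i=j\}}$. Put

$$S=s_{\mathbf f}(X),\qquad Y=\mathbf f(S)=\sum_i\phi_i(S)v_i,\qquad m_i=\mathbb E\,\phi_i(S).$$

The first lemma rests on a polygonal version of the Euler–Lagrange equation of Delattre and Fischer (2020).

**Lemma 1.** *There is $\lambda\ge0$ with the following property. Let $Y'$ be a random point on a curve $\mathbf g$, and suppose that $\mathbb E[Y'-Y\mid X]=\sum_i\phi_i(S)w_i$ for some fixed vectors $w_i$. Then*

$$\Delta(\mathbf g)-\Delta(\mathbf f)\le-2\lambda\sum_i\langle\kappa_i,w_i\rangle+\mathbb E|Y'-Y|^2.\tag{4}$$

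*In particular, the line $\mathbf g$ with vertices $v_i+w_i$ satisfies*

$$\Delta(\mathbf g)-\Delta(\mathbf f)\le-2\lambda\sum_i\langle\kappa_i,w_i\rangle+\sum_im_i|w_i|^2.\tag{5}$$

*Proof.* The quadratic function $w\mapsto\mathbb E|X-Y-\sum_i\phi_i(S)w_i|^2$ is at least the loss of the line with vertices $v_i+w_i$, with equality at $w=0$. So $w=0$ minimizes it under the constraint that this line has length at most $L$.

Near $w=0$ the length is smooth. Its gradient at $0$ is $(\kappa_i)_i$, which is nonzero because $\kappa_0=-\tau_1$. The Karush–Kuhn–Tucker conditions give $\lambda\ge0$ such that

$$\mathbb E[\phi_i(S)(X-Y)]=\lambda\kappa_i\qquad\text{for all }i.$$

Expanding the square in $\Delta(\mathbf g)\le\mathbb E|(X-Y)-(Y'-Y)|^2$ now gives (4). For (5), take $Y'=\sum_i\phi_i(S)(v_i+w_i)$ and use the convexity of $|\cdot|^2$. ∎

For $0\le a<b\le K$, the *arc* $J=[a,b]$ is the part of $\mathbf f$ from $v_a$ to $v_b$. We associate with it the quantities

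$$n=b-a,\qquad\ell=s_b-s_a,\qquad m=\mathbb P(s_a<S\le s_b),\qquad\bar\tau=\frac{v_b-v_a}{\ell},$$

$$\eta=\sum_{a<i\le b}\ell_i|\tau_i-\bar\tau|^2=\ell(1-|\bar\tau|^2),\qquad A(J)=\lambda\eta,\qquad B(J)=m\ell^2.$$

We shall use three simple facts.

- We have $\eta\le\ell$.
- We have $\sum_{a<i<b}m_i\le m$. When $b=K$, also $\sum_{a<i\le K}m_i\le m$.
- The quantity $A(J)$ does not decrease when $J$ is enlarged, because $\eta=\min_z\sum_{a<i\le b}\ell_i|\tau_i-z|^2$.

Call $J$ *stiff* if $n\ge2$ and $A(J)\ge B(J)$. A similar balance between the multiplier and the projected mass defines the smoothing scale of Kirov and Slepčev (2017). The next lemma is the key step: it bounds the angles along a stiff arc in any dimension.

**Lemma 2.** *Let $J=[a,b]$ be an arc with $n\ge2$.*

1. *We have $\gamma\le2A(J)+B(J)$.*
2. *If $J$ is stiff, then for all $\psi_a,\dots,\psi_b\ge0$ with $\psi_a=\psi_b=0$,*
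$$\sum_{a<i<b}\psi_i^2|\kappa_i|^2\le9\eta\sum_{a<i\le b}\frac{(\psi_i-\psi_{i-1})^2}{\ell_i}.$$

*Proof.* Let $\mathbf g$ be obtained from $\mathbf f$ by replacing $J$ with a path from $v_a$ to $v_b$ of length at most $\ell$. Let $Z_a=v_a$ and $Z_b=v_b$. For $a<i<b$, let $Z_i$ be a random point on the new path, independent of $X$.

If $s_a<S<s_b$, use fresh randomness to choose an index $i$ with probability $\phi_i(S)$, and set $Y'=Z_i$. Otherwise set $Y'=Y$. The old and new paths form a closed curve of length at most $2\ell$. Hence $|Y'-Y|\le\ell$, and $\mathbb E|Y'-Y|^2\le B(J)$.

Let $\bar v_i=v_a+(s_i-s_a)\bar\tau$, which lies on the chord of $J$. By (3),

$$\sum_{a<i<b}\langle\kappa_i,\bar v_i-v_i\rangle=\sum_{a<i\le b}\ell_i\langle\tau_i,\bar\tau-\tau_i\rangle=-\eta .$$

Apply (4) with $w_i=\mathbb EZ_i-v_i$ for $a<i<b$, and $w_i=0$ otherwise. We obtain

$$\Delta(\mathbf g)-\Delta(\mathbf f)\le2A(J)+B(J)-2\lambda\sum_{a<i<b}\langle\kappa_i,\mathbb EZ_i-\bar v_i\rangle.\tag{6}$$

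For part 1, take the chord as the new path and $Z_i=\bar v_i$. Then $\mathbf g\in\mathcal P_k$, and (2) and (6) give the claim.

For part 2, note that $0<\gamma\le3A(J)$, so $\lambda>0$ and $\eta>0$. By homogeneity we may assume that $\sum(\psi_i-\psi_{i-1})^2/\ell_i=\eta$. Given a unit vector $\omega$, take the path with vertices $\bar v_i+\psi_i\omega$. By the Cauchy–Schwarz inequality, its squared length is at most

$$\ell\sum_{a<i\le b}\frac{|\ell_i\bar\tau+(\psi_i-\psi_{i-1})\omega|^2}{\ell_i}=\ell\big(\ell|\bar\tau|^2+\eta\big)=\ell^2,$$

since the cross terms telescope to zero. Thus $\mathbf g\in\mathcal P_K$.

If $\langle\kappa_i,\omega\rangle>0$, take $Z_i=\bar v_i+\psi_i\omega$. Otherwise, let $Z_i$ take the two values $v_a$ and $v_b$, with mean $\bar v_i$. Then (2) and (6) give

$$2\lambda\sum_{a<i<b}\psi_i\langle\kappa_i,\omega\rangle_+\le2A(J)+B(J)\le3\lambda\eta .$$

Adding the same inequality for $-\omega$ shows that $\sum\psi_i|\langle\kappa_i,\omega\rangle|\le3\eta$ for every unit vector $\omega$. Therefore $|\sum\pm\psi_i\kappa_i|\le3\eta$ for every choice of signs. Averaging the square over all signs gives $\sum\psi_i^2|\kappa_i|^2\le9\eta^2$. ∎

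For $0<i<K$, put $h_i=\min(\ell_i,\ell_{i+1})$ and $\varepsilon_i=h_i|\kappa_i|$. If the shorter segment at $v_i$ hands its length to the other one, the rest of the line is displaced by $\varepsilon_i$.

**Lemma 3.** *If $[a,b]$ is stiff, then $\sum_{a<i<b}\varepsilon_i^{2/3}\le(432\,\eta\ell)^{1/3}$.*

*Proof.* Let $\psi(s)=\min(s-s_a,s_b-s)^{2/3}$ and $\psi_i=\psi(s_i)$. By the Cauchy–Schwarz inequality,

$$\sum_{a<i\le b}\frac{(\psi_i-\psi_{i-1})^2}{\ell_i}\le\int_{s_a}^{s_b}\psi'(s)^2\,ds=\frac83(\ell/2)^{1/3}.$$

Assign to each interior index $i$ the interval $[s_{i-1},s_i]$ if $s_i\le(s_a+s_b)/2$, and $[s_i,s_{i+1}]$ otherwise. These intervals do not overlap. The one assigned to $i$ has length at least $h_i$, and $\psi\le\psi_i$ on it. Hence

$$\sum_{a<i<b}\frac{h_i}{\psi_i}\le\int_{s_a}^{s_b}\frac{ds}{\psi(s)}=6(\ell/2)^{1/3}.$$

Hölder's inequality and Lemma 2 give

$$\Big(\sum\varepsilon_i^{2/3}\Big)^3\le\Big(\sum\frac{h_i}{\psi_i}\Big)^2\sum\psi_i^2|\kappa_i|^2\le36\cdot9\eta\cdot\frac83\cdot\frac\ell2=432\,\eta\ell.\qquad∎$$

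**Lemma 4.** *If $J=[a,b]$ is stiff, then $(n-3)\gamma^{1/3}\le19A(J)^{1/3}$. If in addition $b=K$, then $(n-1)\gamma^{1/3}\le9B(J)^{1/3}$.*

*Proof.* A *transfer* at $i$ replaces $(\ell_i,\ell_{i+1})$ by $(\ell_i+\xi_i,\ell_{i+1}-\xi_i)$, where $|\xi_i|\le h_i$. It is *full* if one of the two new lengths is zero. A full transfer always exists, and it has $|\xi_i|=h_i$.

*Removing a segment with both ends of the arc fixed.* Let $i,j$ be interior indices of $J$ with $|i-j|\ge2$. Label them so that $h_i|\langle\kappa_i,\bar\tau\rangle|\le h_j|\langle\kappa_j,\bar\tau\rangle|$. Make a full transfer at $i$. The labelling allows us to choose a transfer at $j$ such that

$$e=\xi_i\kappa_i+\xi_j\kappa_j\quad\text{is orthogonal to }\bar\tau.$$

The new lengths $\ell'_q$, for $a<q\le b$, are nonnegative and one of them is zero. They satisfy $\sum\ell'_q=\ell$ and $\sum\ell'_q\tau_q=\ell\bar\tau+e$.

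Replace $J$ by the path that starts at $v_a$ and has successive increments $\ell'_q(\tau_q-e/\ell)$. This path ends at $v_b$, and its squared length is at most

$$\ell\sum_q\ell'_q|\tau_q-e/\ell|^2=\ell^2-|e|^2.$$

The resulting line therefore belongs to $\mathcal P_k$. Let $w_q$ be the displacement of the vertex $v_q$, which is zero unless $a<q<b$. By (3),

$$\sum_q\langle\kappa_q,w_q\rangle=\sum_{a<q\le b}\ell'_q\langle\tau_q,\tau_q-e/\ell\rangle-\ell=-|e|^2/\ell .$$

For $a<q<b$, put $\theta_q=(\ell'_{a+1}+\dots+\ell'_q)/\ell\in[0,1]$. Then $w_q=w_q^{(i)}+w_q^{(j)}$, where

$$w_q^{(i)}=\begin{cases}-\theta_q\xi_i\kappa_i&\text{if }q<i,\\ \xi_i\big((1-\theta_q)\tau_i+\theta_q\tau_{i+1}\big)&\text{if }q=i,\\ (1-\theta_q)\xi_i\kappa_i&\text{if }q>i,\end{cases}$$

and likewise for $j$. Consequently,

$$\sum_{a<q<b}m_q|w^{(i)}_q|^2\le m\varepsilon_i^2+m_ih_i^2.$$

Also $|e|^2\le2\varepsilon_i^2+2\varepsilon_j^2$. From (2) and (5) we get

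$$\gamma\le2z_i+2z_j,\qquad\text{where }z_i=(2\lambda/\ell+m)\varepsilon_i^2+m_ih_i^2.$$

*Counting.* It follows that any two interior indices with $z_i<\gamma/4$ are adjacent. So at least $n-3$ of the $n-1$ interior indices have $z_i\ge\gamma/4$. Since $\sum h_i\le\ell$, Hölder's inequality gives

$$\sum_{a<i<b}(m_ih_i^2)^{1/3}\le B(J)^{1/3}.\tag{7}$$

By Lemma 3, (7) and the bound $m\eta\ell\le B(J)\le A(J)$,

$$(n-3)(\gamma/4)^{1/3}\le\sum_{a<i<b}z_i^{1/3}\le\big(432(2\lambda\eta+m\eta\ell)\big)^{1/3}+B(J)^{1/3}\le(1296^{1/3}+1)A(J)^{1/3}.$$

The first claim follows, because $4^{1/3}(1296^{1/3}+1)<19$.

*An arc with a free end.* Suppose that $b=K$. Make a single full transfer at an interior index $i$, keeping $v_0$ and all directions. The new line is in $\mathcal P_k$. The displacements are $w_q=0$ for $q<i$, $w_i=\xi_i\tau_i$, and $w_q=\xi_i\kappa_i$ for $q>i$. The right side of (3) equals $\xi_i-\xi_i=0$. So (2) and (5) give $\gamma\le m\varepsilon_i^2+m_ih_i^2$.

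Take cube roots and sum over $a<i<b$. Lemma 3 and (7) yield

$$(n-1)\gamma^{1/3}\le(432^{1/3}+1)B(J)^{1/3}\le9B(J)^{1/3}.\qquad∎$$

We now cut $\mathbf f$ into blocks, starting from $a=0$. Let $b$ be the smallest index with $a+2\le b\le K$ such that $J=[a,b]$ is not stiff. If such an index exists, declare $J$ a block and start again from $b$.

Consider a block $J$ with $n$ segments. Since $A(J)<B(J)$, Lemma 2 gives $\gamma\le3B(J)$, and so $4\gamma^{1/3}\le6B(J)^{1/3}$. If $n\ge3$, then $[a,b-1]$ is stiff. Lemma 4 and the monotonicity of $A$ give

$$(n-4)\gamma^{1/3}\le19A([a,b-1])^{1/3}\le19A(J)^{1/3}\le19B(J)^{1/3}.$$

The inequality between the outer terms is trivial if $n=2$. Every block thus satisfies $n\gamma^{1/3}\le25B(J)^{1/3}$.

When the procedure stops, the remaining part of $\mathbf f$ either has at most one segment or is a stiff arc ending at $K$. In the latter case the second claim of Lemma 4 applies. Sum over all pieces $J$, whose masses $m_J$ add up to at most $1$ and whose lengths $\ell_J$ add up to at most $L$. By Hölder's inequality,

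$$k\gamma^{1/3}=(K-1)\gamma^{1/3}\le25\sum_Jm_J^{1/3}\ell_J^{2/3}\le25L^{2/3}.$$

This is the first inequality of Theorem 1. The second follows from $G_j\downarrow G_\infty$ and $\sum_{j\ge k}j^{-3}\le3/(2k^2)$. ∎

### Proof of Theorem 2

Rounding each vertex to the nearest lattice point can lengthen a line. The following lemma avoids this, with an error that does not depend on $p$. Let $r=\delta\sqrt d/2$, so that every closed ball of radius $r$ meets $\delta\mathbb Z^d$.

**Lemma 5.** *If $\mathbf f\in\mathcal P_p$ lies in $\mathbb B$, there is $\mathbf g\in\mathcal F_p$ such that every point of $\mathbf f$ is within $10r$ of $\mathbf g$.*

*Proof.* If $\rho\le2r$, take $\mathbf g=\{0\}$. Otherwise, multiply $\mathbf f$ by $1-2r/\rho$. This moves each point by at most $2r$ and places $\mathbf f$ in the ball of radius $\rho-2r$. Parametrize the result by arc length.

Let $t_0=0$, and let $t_j$ be the first $t>t_{j-1}$ at which

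$$(t-t_{j-1})^2-|\mathbf f(t)-\mathbf f(t_{j-1})|^2=16r^2.$$

When there is no such $t$, set $N=j$ and $t_N=\mathcal L(\mathbf f)$. None of the first $N-1$ pieces is straight, so each contains a vertex of $\mathbf f$ in its interior. Hence $N\le p$.

Put $y_j=\mathbf f(t_j)$, $e_j=y_j-y_{j-1}$ and $l_j=t_j-t_{j-1}$. For $\theta\in[0,1]$ and $z=\mathbf f(t_{j-1}+\theta l_j)$,

$$\begin{aligned}|z-y_{j-1}-\theta e_j|^2&=(1-\theta)|z-y_{j-1}|^2+\theta|z-y_j|^2-\theta(1-\theta)|e_j|^2\\&\le\theta(1-\theta)(l_j^2-|e_j|^2)\le4r^2.\end{aligned}$$

So every point of $\mathbf f$ is within $2r$ of the polygonal line with vertices $y_j$.

If $|e_N|\le4r$, delete $y_N$ and decrease $N$ by one. Otherwise, move $y_N$ by $4r$ towards $y_{N-1}$ and update $e_N$. Every remaining segment now satisfies $|e_j|^2+16r^2\le l_j^2$.

Put $\sigma_j=e_j/l_j$ for $1\le j\le N$, and $\sigma_0=\sigma_{N+1}=0$. For $0\le j\le N$, the set

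$$\{w:\ |w|\le2r,\ \langle\sigma_j-\sigma_{j+1},w\rangle\le0\}$$

contains a closed ball of radius $r$. It therefore contains some $w_j$ with $y_j+w_j\in\delta\mathbb Z^d$. Let $\mathbf g$ have the vertices $y_j+w_j$, which lie in $\mathbb B$. Since $|w_j-w_{j-1}|\le4r$,

$$|e_j+w_j-w_{j-1}|\le\frac{l_j^2+|e_j+w_j-w_{j-1}|^2}{2l_j}\le l_j+\langle\sigma_j,w_j-w_{j-1}\rangle.$$

Summation by parts gives $\mathcal L(\mathbf g)\le\sum l_j\le L$. The errors of the four steps add up to at most $2r+2r+4r+2r=10r$. ∎

To prove part 1, let $k=\lceil p/2\rceil$ and let $\mathbf f$ minimize $\Delta$ over $\mathcal P_k$. Insert $k-1$ vertices at equal intervals of arc length. The line now has at most $2k-1\le p$ segments, each of length at most $L/k$. By Pythagoras' theorem, its vertices $v_i$ satisfy

$$\min_i|x-v_i|^2\le\Delta(\mathbf f,x)+\frac{L^2}{4k^2}\qquad\text{for all }x.$$

Project these vertices onto $\mathbb B$. This increases neither the length nor their distances to points of $\mathbb B$. By Theorem 1, we obtain a line of $\mathcal P_p$ inside $\mathbb B$ with loss at most $G_\infty+96001\,L^2/p^2$. Now apply Lemma 5. Distances in $\mathbb B$ are at most $2\rho$, so the loss grows by at most $4\rho\cdot10r=20\rho\sqrt d\,\delta$.

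For part 2, fix $\mathbf f\in\mathcal C_L$ and a finite set $F\subset\mathbb B$. By part 1, for every distribution of $X$ on $F$, some $\mathbf g\in\mathcal F_p$ has $\Delta(\mathbf g)-\Delta(\mathbf f)\le\epsilon_{p,\delta}$. Von Neumann's minimax theorem then gives a distribution on the finite set $\mathcal F_p$ that satisfies the required inequality at every $x\in F$. Each of these inequalities defines a closed subset of a compact simplex. By the finite intersection property, one distribution satisfies them for all $x\in\mathbb B$. ∎

### Proofs of the propositions

*Proof of Proposition 1.* Each iteration preserves the length and the endpoints of every arc. At the end there are at most $q(d+1)\le p$ segments. If deleted segments are regarded as having length zero, the vector of lengths is a martingale.

Let $y$ be a point of $\mathbf f$ nearest to $x$. Let $Y'$ be the point of $\mathbf g$ at the same relative position on the same segment. It is an affine function of the lengths, so $\mathbb EY'=y$. It also lies on a path of length at most $L/q$ with fixed endpoints, and so within $L/(2q)$ of their midpoint. Therefore

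$$\mathbb E\,\Delta(\mathbf g,x)\le|x-y|^2+\mathbb E|Y'-\mathbb EY'|^2\le\Delta(\mathbf f,x)+\frac{L^2}{4q^2}.$$

Finally, $2q\ge p/(d+1)$. ∎

*Proof of Proposition 2.* We have $20\sqrt p\le M\le21\sqrt p$ and $L/(2310p)\le u\le L/(5M^2)$. The points lie in a rectangle with sides $4Mu$ and $10Mu$, hence in a disc of radius $6Mu\le L/\sqrt p$. Traversing the rows in alternating directions visits all of them. This uses $M^2-1\le441p$ segments and has length $5uM(M-1)+10u(M-1)=L$. So $G_{441p}=0$.

Neighbours in a row are at distance $5u$, and all other pairs are at distance at least $8u$. Say that a segment *covers* the data points within $u/10$ of it. Order the covered points by their nearest points on the segment. Take three consecutive ones, $z,z',z''$, with nearest points $y,y',y''$. Then

$$|y-y''|=|y-y'|+|y'-y''|\ge|z-z'|+|z'-z''|-0.4u.$$

If both distances on the right were $5u$, we would have $|y-y''|\ge9.6u$. We would also have $|z-z''|=8u$, and so $|y-y''|\le8.2u$, a contradiction. Hence $|y-y''|\ge12.6u$.

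A segment of length $l$ therefore covers at most $2+l/(6.3u)$ points. A line in $\mathcal P_p$ covers at most

$$2p+0.8(M^2+M)\le0.85M^2$$

points. Thus $G_p\ge0.15\,(u/10)^2\ge10^{-10}L^2/p^2$. ∎

*Proof of Proposition 3.* Put $Y=\mathbf n(\Theta)$. We have $|U|=1$ and $\mathbb E\langle U,Y\rangle=\lambda_0L$. Since $\mathbf n''=-\mathbf n$, we also have $\mathbb EU=0$.

Consider the convex sector $\{t\,\mathbf n'(\theta):0\le t\le1,\ |\theta|\le\pi/6\}$, which has diameter $1$. Its boundary is traced by the increments $\mathbf n'(\pi/6)$, then $\mathbf n(\theta)\,|d\theta|$ as $\theta$ decreases, then $-\mathbf n'(-\pi/6)$. For a unit vector $\omega$, it follows that $\mathbb E\langle U,\omega\rangle_+$ equals $\lambda_0$ times the width of the sector in direction $\omega$. This is at most $\lambda_0$.

Let $\mathbf g\in\mathcal C_L$ be parametrized by arc length, and put $S'=s_{\mathbf g}(X)$ and $Y'=\mathbf g(S')$. Then

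$$\mathbb E\langle U,Y'\rangle=\int_0^{\mathcal L(\mathbf g)}\mathbb E\big[\langle U,\mathbf g'(s)\rangle\mathbf 1_{\{S'>s\}}\big]\,ds\le\lambda_0L=\mathbb E\langle U,Y\rangle.$$

Hence $\Delta(\mathbf g)=\mathbb E|U+Y-Y'|^2\ge1+\mathbb E|Y-Y'|^2$. The circular arc has loss at most $1$, so it is optimal and $G_\infty=1$.

Now let $\mathbf g\in\mathcal P_k$ and suppose that $|\Theta|<\pi/6$, so that $X-Y=Y=\mathbf n(\Theta)$. If $Y'$ is a vertex, let $\omega$ be a unit vector orthogonal to that vertex. Otherwise, let $\omega$ be the direction of the segment containing $Y'$, which is orthogonal to $X-Y'$. In both cases,

$$|Y-Y'|\ge|\langle Y-Y',\omega\rangle|=|\langle\mathbf n(\Theta),\omega\rangle|.$$

At most $2k+1\le3k$ vectors $\omega$ are needed. For each of them, the set of $\theta\in(-\pi/6,\pi/6)$ with $|\langle\mathbf n(\theta),\omega\rangle|<1/(18k)$ has measure at most $\pi/(18k)$. The remaining values of $\theta$ have measure at least $\pi/6$. Thus

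$$G_k-G_\infty\ge\frac{\lambda_0\pi/6}{(18k)^2}\ge\frac1{2000k^2}.\qquad∎$$

### Proofs of the regret bounds

*Proof of Theorem 3.* The inequality $\mathcal R_T^\star\le\mathcal R_T(p,\delta)$ holds because $\mathcal F_p\subset\mathcal C_L$.

Given a forecaster with outputs $\hat{\mathbf f}_t\in\mathcal C_L$, play instead a draw from $\nu_{\hat{\mathbf f}_t}$. By Theorem 2, this adds at most $\epsilon_{p,\delta}$ to the expected loss in each round. The space of curves is separable, so $\mathbf f\mapsto\nu_{\mathbf f}$ can be made measurable at an arbitrarily small further cost. This proves the upper bound.

For the lower bound, place the points of Proposition 2 in $\mathbb B$, which is possible since $d\ge2$ and $L/\sqrt p\le\rho$. Draw the $x_t$ independently and uniformly from them. One curve in $\mathcal C_L$ has zero loss on all these points. Every forecaster with values in $\mathcal P_p$ has expected loss at least $10^{-10}L^2/p^2$ in each round. ∎

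*Proof of Corollary 2.* The second statement follows from Theorem 3, since $\mathcal R_T(p,\delta)$ is nonincreasing in $p$. For the first, it suffices to check that $\mathcal R_T^\star=O(\sqrt T)$. This is a routine use of algorithmic chaining (Cesa-Bianchi, Gaillard, Gentile and Gerchinovitz, 2017), which we include for completeness.

Projecting onto $\mathbb B$, we may restrict attention to $L$-Lipschitz maps from $[0,1]$ to $\mathbb B$. On this class the loss is $4\rho$-Lipschitz for the uniform norm. The class has $\rho2^{-j}$-nets $\mathcal N_j$ with $\mathcal N_0=\{0\}$ and $\ln|\mathcal N_j|\le C2^j$, where $C$ depends on $d$ and $L/\rho$ (Kolmogorov and Tikhomirov, 1961).

Attach each element of $\mathcal N_{j+1}$ to a nearest element of $\mathcal N_j$, down to depth $H=\lceil\log_2T\rceil$. Discard the branches that do not reach that depth. The leaves below a node of depth $j$ are within $2\rho2^{-j}$ of it. In each round, their losses therefore lie in an interval of length $16\rho^22^{-j}$.

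Let each node run exponential weights over its children, using their expected losses. With $N$ experts whose losses in each round lie in an interval of length $W$, exponential weights has regret at most $W\sqrt{(T/2)\ln N}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Sum these regrets along the path from the root to the leaf nearest a given curve. We obtain

$$\mathcal R_T^\star\le\sum_{j\ge0}16\rho^22^{-j}\sqrt{C2^jT}+4\rho^22^{-H}T=O(\sqrt T).\qquad∎$$

## References

G. Biau and A. Fischer (2012). Parameter selection for principal curves. *IEEE Transactions on Information Theory* 58.

N. Cesa-Bianchi, P. Gaillard, C. Gentile and S. Gerchinovitz (2017). Algorithmic chaining and the role of partial feedback in online nonparametric learning. *Conference on Learning Theory*.

N. Cesa-Bianchi and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.

S. Delattre and A. Fischer (2020). On principal curves with a length constraint. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 56. arXiv:1707.01326.

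J.-C. Deville and Y. Tillé (2004). Efficient balanced sampling: the cube method. *Biometrika* 91.

B. Guedj and L. Li (2018). Sequential learning of principal curves: summarizing data streams on the fly. arXiv:1805.07418.

T. Hastie and W. Stuetzle (1989). Principal curves. *Journal of the American Statistical Association* 84.

B. Kégl, A. Krzyżak, T. Linder and K. Zeger (2000). Learning and design of principal curves. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 22.

S. Kirov and D. Slepčev (2017). Multiple penalized principal curves: analysis and computation. *Journal of Mathematical Imaging and Vision* 59. arXiv:1512.05010.

A. N. Kolmogorov and V. M. Tikhomirov (1961). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. *American Mathematical Society Translations, Series 2*, 17.

X. Y. Lu and D. Slepčev (2016). Average-distance problem for parameterized curves. *ESAIM: Control, Optimisation and Calculus of Variations* 22. arXiv:1411.2673.

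S. Sandilya and S. R. Kulkarni (2002). Principal curves with bounded turn. *IEEE Transactions on Information Theory* 48.
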